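# Minibatch RAME with Fixed Momentum: The Best Data Order Needs a Memory of Order One Epoch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapidly adapting moment estimation (RAME) moves along a nonlinear function of the first moment of the gradients. Its convergence theorem uses full gradients, whereas its experiments use one of $k$ minibatches per iteration. We determine, up to a constant factor, the memory $N=1/(1-\beta)$ that a fixed momentum parameter $\beta$ must provide for the theorem to extend to minibatches.

If $N\le k/6$, there is a smooth convex problem on which RAME goes uphill at every iteration, for every data order and all positive step sizes. If $N\ge 27k$, one predefined order drives the averaged gradient norm to zero on every lower-bounded problem with bounded, Lipschitz minibatch gradients, under standard decreasing step sizes. This order makes the momentum error symmetric whatever the data are, and it also works for Signum and normalized momentum. For RAME with a positive stabilizer, decreasing step sizes and $k-1$ identical minibatches, the threshold lies between $k-3$ and $k+1$.

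## I. Introduction

The heavy-ball method, introduced by Polyak in 1964 [2], moves along a weighted sum of past gradients. In 2019, Zhang, Niwa and Kleijn [1] proposed passing this sum through a nonlinear function. With minibatch losses $f_1,\dots,f_k$, their method RAME starts from $m_0=0$ and computes

$$m_t=\beta m_{t-1}+\alpha\nabla f_{i_t}(x_{t-1}),\qquad x_t=x_{t-1}-\eta_t h(m_t). \tag{1}$$

The map $h$ applies to each coordinate the function

$$\psi(s)=\frac{s}{|s|^q+\xi},\qquad 0<q<1,\quad \xi\ge0,\quad \psi(0)=0. \tag{2}$$

Other choices of $h$ give Signum [3], normalized momentum [4], and Muon [5] with an exact polar factor and no Nesterov term.

Theorem 1 of [1] treats full gradients, $\xi>0$ and fixed $(\alpha,\beta)$. It shows that some positive sequence $\{\eta_t\}$ reaches an $\epsilon$-stationary point, provided that $\alpha$ is small and $\beta=O(\epsilon)$. The authors ask for a looser condition on $\beta$. Their experiments use minibatches with $\beta=0.9$, and their formulation allows $i_t$ to be random or to follow a predefined order.

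With minibatches, a nonlinear $h$ turns unbiased gradients into biased steps. Karimireddy et al. [7] gave counterexamples for signSGD in 2019, and Qin et al. [8] later showed that random reshuffling does not remove the bias. In 2026, Do, Dereich and Jentzen proved nonconvergence of fixed-momentum Muon on independent asymmetric data (see [9, Lemma C.7]). The closest negative result that we know is due to Huang, Pu and Johansson [10]. In their scalar example, $k$ is large relative to the memory, and the momentum has the wrong sign during most of each epoch for every sequence of permutations. That example concerns the sign map and orders that visit each minibatch once per epoch.

Positive results remove the bias by letting $\beta\to1$ [4], [9], enlarging the batches [3], adding error feedback or variance reduction [7], [8], or assuming symmetric noise [11]. For (1)–(2) with $\xi=0$ and fixed $\beta$, the recent bound of Lu et al. [6] retains a noise-dependent residual. Designed orders have been used to speed up ordinary SGD [12], [13]. *We know of no earlier work showing that the order alone can remove the bias at a fixed $\beta$.*

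In this work we show that it can, once the memory $N=1/(1-\beta)$ is of the order of one epoch, and that it cannot with a shorter memory. As in the theorem of [1], $\alpha$ is fixed. The results are summarized below, for smooth problems with bounded gradients. A problem is *two-class* if $f_2=\dots=f_k$.

| Memory | Result for RAME | Step sizes |
|---|---|---|
| $N\le k/6$ | One convex problem defeats every order | All positive sequences |
| $N<k-3$, with $\xi>0$ | One convex two-class problem defeats every order | Nonincreasing, $\sum\eta_t=\infty$ |
| $N\ge k+1$ | One order converges on all two-class problems | The same, with $\eta_t=O(1/\log t)$ |
| $N\ge27k$ | One order converges on all problems | The same, with $\eta_t=O(1/\log t)$ |

The last two rows also hold for the other three methods listed after (2). A special order is needed: for $\xi>0$ and $k\ge3$, independent sampling, the cyclic order and random reshuffling each fail for every $\beta<1$.

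Section II fixes the setting. Section III relates convergence to the symmetry of a dynamic system, and Section IV constructs a symmetric order. Section V states the main theorems, and Section VI concludes. The longer proofs are in the appendices.

## II. Notations and Problem Definition

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors of $\mathbb R^k$, and $\mathbf 1$ for their sum. Let $\operatorname{osc}(u)=\max_i u_i-\min_i u_i$. A random vector $Z$, or its law, is *symmetric* if $Z$ and $-Z$ have the same law. Throughout, $k\ge2$, $\alpha>0$, $0\le\beta<1$ and $p=1/k$.

The objective is

$$f(x)=\frac1k\sum_{i=1}^k f_i(x),\qquad x\in\mathbb R^d.$$

A problem is *admissible* if $f$ is bounded below and each $\nabla f_i$ is bounded and Lipschitz. Let $G(x)$ be the $d\times k$ matrix with columns $\nabla f_i(x)$.

An *order* is any sequence $i_1,i_2,\dots$ in $\{1,\dots,k\}$. It need not consist of permutations. A schedule $\{\eta_t\}$ is *regular* if it is positive and nonincreasing, with $\sum_t\eta_t=\infty$.

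## III. Minibatch RAME as a Dynamic System

### A. On the role of symmetry

Define the *imbalance* of an order by

$$z_t=\beta z_{t-1}+e_{i_t}-p\mathbf 1,\qquad z_0=0. \tag{3}$$

Its coordinates lie in $[-N,N]$ and sum to zero. If the iterate were frozen at $x$, we would have

$$m_t=\alpha N(1-\beta^t)\nabla f(x)+\alpha G(x)z_t.$$

Thus the momentum error is a linear image of $z_t$. Odd nonlinearities are known to tolerate symmetric noise [11]. The next lemma shows that RAME with $\xi>0$ requires symmetry.

The *limit laws* of a run are the weak limit points, as $T\to\infty$, of the empirical laws of the first coordinates $z_{1,1},\dots,z_{T,1}$, weighted in proportion to $\eta_1,\dots,\eta_T$.

**Lemma 1.** *Let $\xi>0$, and let $\mathcal L$ be a weakly compact set of laws on $[-N,N]$, none of them symmetric. There is an admissible two-class problem with convex $f_i$ and $f(x)=\epsilon\sqrt{1+\|x\|^2}$, $\epsilon>0$, with the following property. Every run of RAME with a regular schedule whose limit laws all lie in $\mathcal L$ satisfies $\|x_t\|\to\infty$.*

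*Proof.* Suppose that a bounded variable $Z$ satisfies $\mathbb E\psi(\lambda Z)=0$ for all $\lambda>0$. Then $\mathbb E[Z/(\xi+u|Z|^q)]=0$ for all $u>0$. Expanding at $u=0$ gives $\mathbb E[Z|Z|^{nq}]=0$ for every integer $n\ge0$. By the Weierstrass theorem, $\mathbb E[Z\phi(|Z|)]=0$ for every continuous $\phi$. Hence $Z$ is symmetric.

Each law in $\mathcal L$ therefore has $\mathbb E\psi(\lambda Z)\ne0$ for some $\lambda$. By compactness, finitely many values suffice. So there are $v=(\lambda_1,\dots,\lambda_d)$ and $\gamma>0$ with $\|\mathbb E h(Zv)\|\ge2\gamma$ throughout $\mathcal L$. Set

$$f_i(x)=\alpha^{-1}\big(1_{\{i=1\}}-p\big)\langle v,x\rangle+\epsilon\sqrt{1+\|x\|^2}.$$

In every run, $\|m_t-z_{t,1}v\|\le\alpha N\epsilon$. By uniform continuity, we can fix $\epsilon$ so that $\|h(m_t)-h(z_{t,1}v)\|\le\gamma$ always. If all limit laws lie in $\mathcal L$, then

$$\liminf_{T\to\infty}\frac{\|x_T-x_0\|}{\sum_{t\le T}\eta_t}\ge\gamma. \qquad\blacksquare$$

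### B. Revisiting the standard orders

**Proposition 1.** *Let $\xi>0$, $k\ge3$ and $0\le\beta<1$. For each of independent uniform sampling, the cyclic order and random reshuffling, there is an admissible convex problem on which RAME satisfies $f(x_t)\to\infty$ almost surely, for every regular schedule.*

*Proof.* By the ergodic theorem applied epoch by epoch, the unweighted empirical law of $z_{t,1}$ converges almost surely to a fixed law. Summation by parts gives the same limit for regular weights.

Shift this law by $N/k$, so that it becomes the limiting law of $\sum_{j\le t}\beta^{t-j}1_{\{i_j=1\}}$. Symmetry would require the two endpoints of its support to sum to $2N/k$. For the three orders, the sums are respectively

$$N,\qquad \frac{1+\beta^{k-1}}{1-\beta^k},\qquad 1+\frac{\beta+\beta^{2k-2}}{1-\beta^k}.$$

The first exceeds $2N/k$. So does the second, because $\beta^j+\beta^{k-1-j}\le1+\beta^{k-1}$ for $0\le j\le k-1$, strictly for $0<j<k-1$. The third minus the second equals $(1-\beta^{k-1})(\beta-\beta^{k-1})/(1-\beta^k)\ge0$. Lemma 1 now applies. ∎

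### C. An obstruction for every order

A symmetric stationary imbalance cannot exist unless the memory covers almost a full epoch. The last step of the proof is a two-period argument in the spirit of Fine and Wilf [17].

**Lemma 2.** *Let $Z$ be bounded and symmetric, and let $B\in\{0,1\}$ be a random variable that may depend on $Z$. If $\beta Z+B-p$ has the same law as $Z$, then $k\le N+3$.*

*Proof.* Taking means gives $\mathbb EB=p$. Let $r=\operatorname{ess\,sup}|Z|$. Comparing lower endpoints gives $r\le\beta r+p$, so $r\le Np$. Since $B=1$ has positive probability, also $r\ge1-p-\beta r$. Together these give $k\le2N$, which settles the case $N\le3$.

Now let $N>3$, and suppose that $k>N+3$. Then

$$p+p/\beta<3p<1-r. \tag{4}$$

For a bounded symmetric variable $X$, define

$$D_X(u)=\mathbb E\lceil X-u\rceil+u-\tfrac12.$$

Since $\lceil y\rceil+\lceil-y\rceil=1$ for noninteger $y$, the function $D_X$ is odd outside a countable set.

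As $B$ is an integer with mean $p$, the hypothesis gives $D_Z(u)=D_{\beta Z}(u+p)$. Oddness then gives $D_Z(u)=D_{\beta Z}(u-p)$ almost everywhere. Both functions are therefore $2p$-periodic almost everywhere.

For $|u|<1-r$, both $\lceil Z-u\rceil$ and $\lceil\beta Z-\beta u\rceil$ equal $1_{\{Z>u\}}$. Hence

$$D_Z(u)-D_{\beta Z}(\beta u)=(1-\beta)u\qquad\text{for } |u|<1-r.$$

Replace $u$ by $u+v+v'$, and average over $v\in[-p,p]$ and $v'\in[-p/\beta,p/\beta]$. By (4), this is allowed for all $u$ near zero. The two terms on the left have periods $2p$ and $2p/\beta$, so their averages do not depend on $u$. The right side averages to $(1-\beta)u$, a contradiction. ∎

## IV. A Symmetric Order

### A. Rounding with a fixed error law

In dithered quantization [15], a uniform offset makes the law of the rounding error independent of the input. We need a version for $k$ coordinates in which exactly one index is selected per step, as in the chairman assignment problem [16]. The difficulty is that several coordinates may need to be rounded up at once. The following lemma removes these collisions.

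**Lemma 3.** *Let $a=1/(4k)$. For a permutation $\tau$ of $\{1,\dots,k\}$, put $Q_\tau=\prod_i[a\tau_i,a\tau_i+1)$. Let $\nu$ be the average of the uniform laws on these $k!$ cubes. For every $\delta\in[0,a]^k$, there are $Y,Y'$, both with law $\nu$, such that*

$$Y'=Y-\delta+se_I$$

*for a random index $I$ and a random $s\in[0,1]$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *There is a symmetric law $\rho$ on $\mathbf 1^\perp$, supported in $\{\operatorname{osc}\le13/4\}$ and with $0$ in its support, that has the following property. For every $\theta\in\mathbf 1^\perp$ with $\operatorname{osc}(\theta)\le1/(4k)$, there are $U,U'$, both with law $\rho$, and a random index $i$ such that*

$$U'=U+e_i-p\mathbf 1-\theta. \tag{5}$$

*Proof.* Apply Lemma 3 with $\delta=\theta-(\min_j\theta_j)\mathbf 1$. Independently, draw $V$ uniformly from $[0,1)^k$ and a counter $n$ uniformly from $\{0,\dots,k-1\}$. Update them as follows.

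- If $V_I<s$, set $V'=V+(1-s)e_I$, $n'=n$ and $i=I$.
- Otherwise, set $V'=V-se_I$, $n'=(n+1)\bmod k$ and $i=n+1$.

The vector $V$ is shifted modulo $1$ by an amount independent of $V$. The counter is shifted modulo $k$ by an amount independent of $n$. Hence $(Y',V',n')$ has the same law as $(Y,V,n)$.

Put $b(n)=e_1+\dots+e_n$, with $b(0)=0$. In both cases, up to a multiple of $\mathbf 1$,

$$Y'+V'+b(n')=Y+V+b(n)+e_i-\delta.$$

Let $U$ and $U'$ be the orthogonal projections of $Y+V+b(n)$ and $Y'+V'+b(n')$ onto $\mathbf 1^\perp$. They have a common law $\rho_0$ and satisfy (5). Moreover, $\operatorname{osc}(U)\le\frac54+1+1$. The values $Y=V=\frac12\mathbf 1$ and $n=0$ show that $0$ is in the support.

Finally, if $(U,i,U')$ satisfies (5), then so does $(-U',i,-U)$. Choosing between the two triples with a fair coin proves the lemma, with $\rho$ the average of $\rho_0$ and its reflection. ∎

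### B. Order design

Lemma 4 preserves a law under small translations, whereas (3) also contracts it. Algorithm 1 compensates for the contraction by interleaving two rounding errors, each of which supplies the translation for the other. The couplings above are explicit and Borel in $\theta$, so their conditional laws can be chosen jointly measurable.

> **Algorithm 1: Symmetric random order**
>
> 1. Put $\kappa=1/\beta-\beta$. Draw $U_{-1}$ and $U_0$ independently from $\rho$.
> 2. For $t=1,2,\dots$, take the triple $(U,i,U')$ of Lemma 4 with $\theta=\kappa U_{t-1}$. Draw $(i_t,U_t)$ from the conditional law of $(i,U')$ given $U=U_{t-2}$.
> 3. Output $i_1,i_2,\dots$

**Proposition 2.** *If $N\ge27k$, there are a random order and a random initial value $\tilde z_0$ such that all the vectors*

$$\tilde z_t=\beta\tilde z_{t-1}+e_{i_t}-p\mathbf 1$$

*have the same law $\mu$. This law is symmetric and compactly supported, with $0$ in its support. If $N\ge k+1$, the same holds for the first coordinate of the recursion.*

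*Proof.* We have $\kappa\le2/(N-1)\le1/(13k)$. Thus $\operatorname{osc}(\kappa U_{t-1})\le1/(4k)$, and Algorithm 1 is well defined.

If $U_{t-2}$ and $U_{t-1}$ are independent with law $\rho$, then the conditional law of $U_t$ given $U_{t-1}$ is $\rho$. By induction, every consecutive pair has law $\rho\otimes\rho$. Set

$$\tilde z_t=U_t+U_{t-1}/\beta.$$

Its law does not depend on $t$ and has the stated properties. By (5),

$$\beta\tilde z_{t-1}+e_{i_t}-p\mathbf 1=\beta U_{t-1}+U_{t-2}+e_{i_t}-p\mathbf 1=U_t+(\beta+\kappa)U_{t-1}=\tilde z_t.$$

For the first coordinate alone, replace $\rho$ by the uniform law on $[-\frac12,\frac12)$. For $|\theta|\le p$, put $B=1_{\{U-p-\theta<-1/2\}}$. Then $U'=U+B-p-\theta$ is again uniform. Select $i=1$ if $B=1$, and $i=2$ otherwise. The same argument applies, because $|\kappa U|\le1/(N-1)\le p$. ∎

## V. Convergence Analysis for Minibatch RAME

We begin with the lower bounds. They hold run by run, so the order and the step sizes may depend on the problem and on the iterates.

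**Theorem 1.** *Consider RAME with any $0<q<1$ and $\alpha>0$.*

*(a) Let $\xi\ge0$ and $N\le k/6$. There are an admissible problem on $\mathbb R^k$ with convex $f_i$, a point $x_0$ and $\epsilon>0$ such that, for every order and all positive step sizes,*

$$f(x_t)>f(x_{t-1})\quad\text{and}\quad\|\nabla f(x_t)\|\ge\epsilon\qquad\text{for all }t\ge1.$$

*(b) Let $\xi>0$ and $N<k-3$. There are an admissible two-class problem with convex $f_i$ and $\epsilon>0$ such that, for every $x_0$, every order and every regular schedule,*

$$f(x_t)\to\infty\quad\text{and}\quad\|\nabla f(x_t)\|\to\epsilon.$$

*Proof.* See Appendix B. ∎

For the converse we allow a larger family of maps, modelled on the kinetic energies of Hamiltonian descent [14].

**Definition 1.** A map $h$ is *admissible* if $h(m)\in\partial K(m)$ for all $m$, where $K:\mathbb R^d\to\mathbb R$ is even and convex, and $K(m)>K(0)$ for $m\ne0$.

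RAME corresponds to $K(m)=\sum_j\int_0^{m_j}\psi$. The $\ell_1$, Euclidean and nuclear norms give Signum, normalized momentum and the version of Muon described in Section I.

**Theorem 2.** *Let $N\ge27k$.*

*(a) There is a deterministic order, depending only on $k$ and $\beta$, with the following property. For every admissible problem and map, every $\alpha>0$ and $x_0$, and every regular schedule with $\eta_t=O(1/\log t)$, the iteration (1) satisfies*

$$\lim_{T\to\infty}\frac{\sum_{t\le T}\eta_t\|\nabla f(x_{t-1})\|}{\sum_{t\le T}\eta_t}=0. \tag{6}$$

*(b) For every perfect cube $T$, there is a random order, depending only on $k$, $\beta$ and $T$, such that RAME with $\eta_t=T^{-2/3}$ satisfies*

$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_{t-1})\|^2\le CT^{-1/3}$$

*on every admissible problem. The constant $C$ may depend on the problem, $x_0$ and the fixed parameters, but not on $T$.*

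*For two-class problems, both statements hold already when $N\ge k+1$.*

*Proof.* See Appendix C. ∎

Equation (6) implies the conclusion of Theorem 1 of [1] for every $\epsilon>0$, with $\alpha$ and $\beta$ independent of $\epsilon$. Theorem 1(a) shows that this conclusion fails for minibatches when $N\le k/6$, even with the free choice of step sizes allowed in [1].

For example, take $\beta=0.9$. Then Theorem 1(a) applies as soon as $k\ge60$. For $\xi>0$ and the schedules of Theorem 2(a), one order handles all two-class problems when $k\le9$, and no order does so when $k\ge14$.

## VI. Conclusions

With fixed momentum and smooth, bounded minibatch gradients, the data order can remove the bias of RAME completely when the memory is at least $27$ epochs. In the worst case it cannot do so when the memory is at most a sixth of an epoch. The order uses no gradient information and leaves the update unchanged.

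For $\xi>0$ and decreasing step sizes, the threshold on two-class problems is $k+O(1)$. For general problems we have not determined the leading constant, which lies between $1$ and $27$. We also do not claim that the rate in Theorem 2(b) is optimal, or that the orders are efficient in practice.

## Appendix A: Proof of Lemma 3

We transport $\nu$ to its translate by $\delta$ along paths that raise one coordinate at a time. We then show that the mass which need not move is large enough to relay these paths, so that each unit of mass moves at most once.

**Paths.** Let

$$C_\tau=Q_\tau\cap(Q_\tau+\delta)=\prod_i[a\tau_i+\delta_i,\,a\tau_i+1),\qquad M=\big[\tfrac14+a,\,1+a\big).$$

The interval $M$ has length $3/4$ and lies in every factor of every $C_\tau$. Call a number *low* if it is below $M$, and *high* if it is above $M$.

For $y\in Q_\tau\setminus C_\tau$, write

$$A=\{i:y_i<a\tau_i+\delta_i\}=\{j_1,\dots,j_n\},\qquad \tau_{j_1}<\dots<\tau_{j_n}.$$

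The map $y\mapsto y+\sum_{i\in A}e_i$ is a volume-preserving bijection from $Q_\tau\setminus C_\tau$ onto $(Q_\tau+\delta)\setminus C_\tau$. For $i\in A$, the value $y_i$ is low and $y_i+1$ is high.

If $n=1$, join $y$ to its image by one move. If $n\ge2$, use a path $y^{(0)}=y,y^{(1)},\dots,y^{(2n)}$. First raise coordinates $j_1,\dots,j_n$, in this order, to independent uniform points of $M$. Then raise them, in the same order, to their final values. Every move raises one coordinate by at most $1$.

**Hosts.** We assign each interior point $y^{(l)}$ to a permutation $\sigma$ with $y^{(l)}\in C_\sigma$. Entries of $\sigma$ not specified below agree with $\tau$.

1. If $l<n$, set $\sigma_{j_r}=\tau_{j_{r-1}}$ for $l<r\le n$, and $\sigma_{j_l}=\tau_{j_n}$. For $r>l$, the low coordinate $j_r$ satisfies $y_{j_r}\ge a\tau_{j_r}\ge a\sigma_{j_r}+\delta_{j_r}$.
2. If $l=n$, set $\sigma=\tau$.
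3. If $l=n+b$ with $1\le b<n$, set $\sigma_{j_r}=\tau_{j_{r+1}}$ for $r\le b$, and $\sigma_{j_{b+1}}=\tau_{j_1}$. For $r\le b$, the high coordinate $j_r$ satisfies $y_{j_r}+1<a\tau_{j_r}+a+1\le a\sigma_{j_r}+1$.

The opposite bounds on low and high coordinates are automatic. The other coordinates in $A$ lie in $M$, and those outside $A$ remain in their original factors. Hence $y^{(l)}\in C_\sigma$ in each case.

**Congestion.** Place a unit mass at each interior point assigned to $\sigma$. Average over the random points of $M$, integrate over $y$, and sum over $\tau$. Call the resulting measure $R_\sigma$. We claim that its density is at most $1$.

Fix a triple $(\tau,A,l)$, and let $u$ be the number of coordinates in $A$ that lie in $M$ at stage $l$. Each of them came from an interval of length at most $a$ and was spread uniformly over $M$. So this triple contributes density at most $(a/|M|)^u=(3k)^{-u}$.

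Now fix $\sigma$ and a point $w$. We count the triples that can produce $w$ with host $\sigma$.

In case 1, $u=l$, and the triple is determined by the index $j_{l+1}$ and the set $\{j_1,\dots,j_{l-1}\}$. Indeed, for $r>l$ we have $\tau_{j_r}=\lfloor w_{j_r}/a\rfloor$. The index $\sigma^{-1}(\tau_{j_r})$ is $j_{r+1}$ if $r<n$, and $j_l$ if $r=n$. We recognize the second possibility because $w_{j_l}$ is not low. Following this chain from $j_{l+1}$ recovers $A$ and $\tau$. There are thus at most $k\binom{k}{u-1}$ triples.

In case 2, the set $A$ determines the triple. There are at most $\binom ku$ triples, and $u\ge2$.

In case 3, $u=n-b$, and the triple is determined by $j_b$ and $\{j_{b+2},\dots,j_n\}$. Here $\tau_{j_r}=\lfloor(w_{j_r}-1)/a\rfloor$ for $r\le b$. Applying $\sigma^{-1}$ successively gives $j_{b-1},\dots,j_1$, and then $j_{b+1}$, the first index in the chain whose coordinate is not high. Again there are at most $k\binom{k}{u-1}$ triples.

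The density of $R_\sigma$ is therefore at most

$$2\sum_{u\ge1}k\binom{k}{u-1}(3k)^{-u}+\sum_{u\ge2}\binom ku(3k)^{-u}\le\frac53e^{1/3}-\frac43<1,$$

where the last step uses $e<(7/5)^3$.

**Coupling.** Place a unit mass at the pair (start, end) of every move, and average, integrate and sum as before. The two marginals of this measure are

$$\sum_\tau\mathrm{Leb}|_{Q_\tau\setminus C_\tau}+\sum_\sigma R_\sigma\qquad\text{and}\qquad\sum_\tau\mathrm{Leb}|_{(Q_\tau+\delta)\setminus C_\tau}+\sum_\sigma R_\sigma.$$

Add the nonnegative measure $\sum_\sigma(\mathrm{Leb}|_{C_\sigma}-R_\sigma)$ on the diagonal, and divide by $k!$. The result is a coupling $(Y,Y+se_I)$ of $\nu$ and its translate by $\delta$, with $s\in[0,1]$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** For $s>0$,

$$\psi'(s)=\frac{1-q}{s^q+\xi}+\frac{q\xi}{(s^q+\xi)^2}. \tag{7}$$

Thus $\psi$ is concave on $[0,\infty)$. Also, $\psi(s)/s$ is strictly decreasing for $s>0$.

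Fix an order and $t\ge1$. Write $\alpha z_t=\lambda y$, where

$$w=\frac{1-\beta}{1-\beta^t}\sum_{j\le t}\beta^{t-j}e_{i_j},\qquad y=kw-\mathbf 1,\qquad \lambda=\frac{\alpha N(1-\beta^t)}k\in\Big[\frac\alpha k,\frac{\alpha N}k\Big].$$

Since $w$ is a probability vector, $y_i\ge-1$ and $\sum_i y_i=0$.

Let $n=\lfloor2N\rfloor\le k/3$. For $\beta>0$ we have $\ln(1/\beta)\ge2(1-\beta)/(1+\beta)=2/(2N-1)$. Hence $\beta^n\le e^{-2}<1/7$, which also holds for $\beta=0$.

Let $S$ be the set of indices used in the last $\min(n,t)$ iterations. Then $|S|\le k/3$ and $\sum_{i\notin S}w_i\le1/7$. The number $n_+$ of positive coordinates of $y$, and their sum $P$, therefore satisfy

$$n_+\le\frac k3+\frac k7=\frac{10k}{21},\qquad P\ge\sum_{i\in S}y_i\ge\frac{6k}7-\frac k3=\frac{11k}{21}.$$

Apply Jensen's inequality to the positive coordinates. For the negative ones, use $\psi(\lambda|y_i|)\ge|y_i|\psi(\lambda)$. This gives

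$$\sum_i\psi(\alpha z_{t,i})\le n_+\psi\Big(\frac{\lambda P}{n_+}\Big)-P\psi(\lambda)\le P\Big[\frac{\psi(1.1\lambda)}{1.1}-\psi(\lambda)\Big]\le-2\gamma.$$

Here $\gamma>0$ does not depend on $t$ or the order, because $\lambda$ ranges over a compact subset of $(0,\infty)$.

Now take $x_0=p\mathbf 1$ and

$$f_i(x)=\langle e_i-p\mathbf 1,x\rangle+\epsilon\sqrt{1+\langle\mathbf 1,x\rangle^2},\qquad\text{so that}\qquad f(x)=\epsilon\sqrt{1+\langle\mathbf 1,x\rangle^2}.$$

In every run, $\|m_t-\alpha z_t\|_\infty\le\alpha N\epsilon$. For a sufficiently small fixed $\epsilon$, uniform continuity gives $\langle\mathbf 1,h(m_t)\rangle\le-\gamma$ for all $t$ and all orders.

Hence $\langle\mathbf 1,x_t\rangle$ starts at $1$ and increases by at least $\gamma\eta_t$ at iteration $t$. So $f(x_t)$ increases strictly, and $\|\nabla f(x_t)\|\ge\epsilon\sqrt{k/2}\ge\epsilon$.

**Part (b).** Let $\mathcal M$ be the set of laws of pairs $(Z,B)$ on $[-N,N]\times\{0,1\}$ for which $\beta Z+B-p$ has the same law as $Z$. This set is weakly compact, and so is the set $\mathcal L$ of its first marginals. By Lemma 2, no law in $\mathcal L$ is symmetric.

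For any order, any regular schedule and any continuous $\phi$ on $[-N,N]$, summation by parts gives

$$\Big|\sum_{t\le T}\eta_t\big(\phi(z_{t+1,1})-\phi(z_{t,1})\big)\Big|\le2\eta_1\max|\phi|.$$

Divide by $\sum_{t\le T}\eta_t\to\infty$. It follows that every limit point of the weighted empirical laws of $(z_{t,1},1_{\{i_{t+1}=1\}})$ lies in $\mathcal M$. All limit laws of the run therefore lie in $\mathcal L$, and Lemma 1 supplies the required problem. ∎

## Appendix C: Proof of Theorem 2

We treat $N\ge27k$. For a two-class problem, $G(x)z=G(x)\,z_1(e_1-e_2)$ for every $z\in\mathbf 1^\perp$. The same proof then applies with each imbalance $z$ replaced by $z_1(e_1-e_2)$, using the second statement of Proposition 2.

For a finite word $\omega$ of length $W$, let $\zeta_1,\dots,\zeta_W$ be the imbalances that it generates from zero. Let $\mu_\omega$ be their empirical law.

**Descent over one block.** The moments $m_t$ are uniformly bounded. Hence so are the vectors $h(m_t)$, and $K$ is Lipschitz on the bounded sets that occur below. Constants $C$ do not depend on the position or length of a block.

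Suppose that iterations $s+1,\dots,s+W$ follow $\omega$, with nonincreasing step sizes. Put

$$\bar\eta=\eta_{s+1},\qquad G=G(x_s),\qquad g=pG\mathbf 1=\nabla f(x_s),\qquad c=\alpha N.$$

The iterate moves by $O(\bar\eta W)$ during the block. Therefore

$$m_{s+j}=cg+\alpha G\zeta_j+O(\beta^j+\bar\eta W),\qquad 1\le j\le W.$$

Define $\Phi(G,z)=K(\alpha Gz+cg)-K(\alpha Gz)$. The subgradient inequality gives

$$c\langle g,h(m_{s+j})\rangle\ge K(m_{s+j})-K(m_{s+j}-cg)\ge\Phi(G,\zeta_j)-C(\beta^j+\bar\eta W).$$

Apply the smoothness of $f$, and replace each step size in the block by $\bar\eta$. We obtain

$$f(x_{s+W})\le f(x_s)-\frac{\bar\eta W}{c}\int\Phi(G,z)\,d\mu_\omega+C\bar\eta W\Big(\frac1W+\bar\eta W\Big)+CW(\eta_{s+1}-\eta_{s+W+1}). \tag{8}$$

**The effect of symmetry.** Let $\mu$ be the law in Proposition 2. Since $\mu$ is symmetric and $K$ is even,

$$\Psi(G):=\int\Phi(G,z)\,d\mu=\int\Big[\frac{K(\alpha Gz+cg)+K(\alpha Gz-cg)}2-K(\alpha Gz)\Big]d\mu. \tag{9}$$

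The last integrand is continuous and nonnegative. At $z=0$, which is in the support of $\mu$, it equals $K(cg)-K(0)$. Thus $\Psi$ is continuous, nonnegative, and positive whenever $g\ne0$.

The matrices $G$ lie in a compact set. So for each $\epsilon>0$ there is $C_\epsilon$ with

$$\|g\|\le\epsilon+C_\epsilon\Psi(G). \tag{10}$$

**Part (a).** Let $\omega_n$ be the concatenation of $n$ independent copies of the first $n$ letters of the order in Proposition 2. After $j$ letters of a copy, the actual imbalance differs from that copy's $\tilde z_j$ by $O(\beta^j)$.

For Lipschitz $\phi$, the integral $\int\phi\,d\mu_{\omega_n}$ is therefore within $O(1/n)$ of an average of $n$ independent bounded variables with mean $\int\phi\,d\mu$. Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable dense family of such $\phi$. This shows that $\mu_{\omega_n}\to\mu$ weakly, almost surely. Fix one realization for which this holds.

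The deterministic order repeats $\omega_n$ exactly $\lceil\exp((n+1)^4)\rceil$ times, for $n=1,2,\dots$. Each repetition is a block. The block lengths tend to infinity, and for $n\ge2$ a block that starts after iteration $s$ has $W=n^2\le\sqrt{\log s}$.

Since $\eta_t=O(1/\log t)$, we have $W\le C\bar\eta^{-1/2}$. In particular, $\bar\eta W\to0$, and

$$W(\eta_{s+1}-\eta_{s+W+1})\le2C\big(\sqrt{\eta_{s+1}}-\sqrt{\eta_{s+W+1}}\big).$$

The last terms of (8) are thus summable over the blocks. The same bound shows that $\sum_{\text{blocks}}\bar\eta W$ and $\sum_t\eta_t$ differ by a bounded amount.

The functions $\Phi(G,\cdot)$ are uniformly bounded and uniformly Lipschitz on a compact set that contains all the supports. Hence $\int\Phi(G,z)\,d\mu_{\omega_n}\to\Psi(G)$ uniformly in $G$. Summing (8) and using the lower bound on $f$ gives

$$\sum_{\text{blocks}}\bar\eta W\,\Psi(G(x_s))=o\Big(\sum_{\text{blocks}}\bar\eta W\Big).$$

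Within a block the gradient changes by $O(\bar\eta W)=o(1)$, and an incomplete final block has weight $o(1)$. By (10), the upper limit of the ratio in (6) is at most $\epsilon$. Since $\epsilon$ is arbitrary, (6) follows.

**Part (b).** By (7), the function $K$ of RAME is strongly convex on bounded sets. Hence (9) gives $\Psi(G)\ge c_1\|g\|^2$ for some $c_1>0$.

Write $T=W^3$, so that $\eta_t=W^{-2}$. Use $W^2$ independent copies of the first $W$ letters of the order in Proposition 2. Conditionally on the earlier blocks, the integral in (8) has mean $\Psi(G)+O(1/W)$. The last term of (8) vanishes, so

$$\frac{c_1}{cW}\,\mathbb E\|\nabla f(x_s)\|^2\le\mathbb Ef(x_s)-\mathbb Ef(x_{s+W})+\frac C{W^2}.$$

Summing over the $W^2$ blocks shows that the average of $\mathbb E\|\nabla f(x_s)\|^2$ over their starting points is $O(1/W)$. The gradient changes by $O(1/W)$ within a block, so the average over all iterations is $O(1/W)=O(T^{-1/3})$ as well. ∎
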